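# Strategyproof approximation of the weighted maximin dispersion problem over the $\ell_p$-ball: the sharp bound is $4-2\sqrt3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the $m$ sites of a weighted maximin dispersion problem over the $n$-dimensional $\ell_p$-ball are reported by agents, each of whom wants the chosen point to be far away. We determine the best approximation bound of a randomized rule under which no agent gains by lying. For sites in the ball and every fixed $2\le p<\infty$, this bound tends to $4-2\sqrt3\approx0.536$ as $m\to\infty$ and $n/\ln m\to\infty$. It is attained by solving the SDP relaxation for a single site, with one extra constraint. If the sites may lie anywhere, the limit is $1/2$, and a random sign vector is asymptotically optimal.

**Keywords** Maximin dispersion · Strategyproofness · Obnoxious facility location · Approximation algorithm

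## 1 Introduction

Since the work of Procaccia and Tennenholtz [11], facility location has been the standard setting in which to measure the cost of obtaining truthful data without payments. This paper computes that cost for a high-dimensional dispersion problem.

For $p\ge2$, sites $x^1,\dots,x^m\in\mathbb R^n$ and weights $\omega_i>0$, let $v(\mathrm P)$ be the optimal value of
$$
(\mathrm P)\qquad \max_{\|x\|_p\le1}\Big\{f(x):=\min_{i}\omega_i\|x-x^i\|_2^2\Big\}.
$$
Haines et al. [6] approximated (P) by rounding an SDP relaxation. Wang and Xia [13] for $p=2$, and Wu, Xia and Wang [14] for all $p\ge2$, obtained the bound $\frac12-O(\sqrt{\ln m/n})$ by sampling from a distribution that ignores the sites. Such a sample cannot be manipulated by whoever supplies the sites. *Can a rule that uses the sites do better and keep this property?*

Let the weights be public, and let agent $i$ report $x^i$. A *rule* measurably assigns to the reports the distribution of a feasible point $\tilde x$. It is *strategyproof* if reporting $x^i$ truthfully maximizes $\mathrm E\|\tilde x-x^i\|_2^2$, whatever the others report. It has *bound* $r$ if $\mathrm Ef(\tilde x)\ge r\,v(\mathrm P)$ for all admissible sites. Let $r_p(n,m)$ be the supremum of the bounds that strategyproof rules can attain for every choice of weights, when sites and reports lie in the ball.

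**Theorem 1.** *For every fixed $2\le p<\infty$,*
$$
r_p(n,m)\to\rho:=4-2\sqrt3\qquad\text{as } m\to\infty \text{ and } n/\ln m\to\infty .
$$

The loss is caused by incentives alone. It occurs even for $p=2$ and $m\le n$, where (P) is solvable in polynomial time [13].

Earlier bounds for the obnoxious facility game [4] with the maximin objective concern a segment and unsquared distances. There, randomized strategyproof rules attain $\Omega(m^{-1/2})$ [3] and asymptotically cannot exceed $2/3$ [5]. On a disc, every deterministic, Pareto optimal, strategyproof rule is dictatorial [10]. For a *desirable* facility and the maximum cost, dictatorship was recently shown to be asymptotically optimal in high dimension [1, 9], using configurations of mutually orthogonal simplices. Our proof rests on a reciprocity identity between the influences of two agents. Differential consequences of strategyproofness were used for smooth rules in [2]. We assume neither smoothness nor Pareto optimality.

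Section 2 treats the random sign rule and unrestricted sites. Section 3 gives a rule with asymptotic bound $\rho$, and Section 4 shows that no rule does better. Section 5 concludes.

We use the following notation. Multiply all points by $n^{1/p}$, and put $\langle x,y\rangle=x^Ty/n$ and $|x|^2=\langle x,x\rangle$. The feasible set becomes a convex body $K$ with
$$
[-1,1]^n\subseteq K\subseteq\{|x|\le1\}.
$$
We take $y^i=-x^i$ as the report, so that $f(x)=\min_i\omega_i|x+y^i|^2$ up to a constant factor. For a profile $Y=(y^1,\dots,y^m)$, set
$$
s(Y)=\mathrm E|\tilde x|^2,\qquad \mu(Y)=\mathrm E\tilde x,\qquad L_Y(y)=\tfrac12s(Y)+\langle\mu(Y),y\rangle .
$$
Strategyproofness means that
$$
L_Y(y^i)\ge L_{Y'}(y^i)\quad\text{whenever $Y'$ differs from $Y$ only in report $i$.}\tag{1}
$$

## 2 Strategyproof rule based on random signs

Removing the acceptance test from the algorithm of [14] leaves the following rule, which is trivially strategyproof.

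> **Algorithm 1.** Output a uniformly random $\tilde x\in\{-1,1\}^n$.

By [14, Remark 2 and Theorem 3], for $p\ge 2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
f(\tilde x)\ge\tfrac12\Big(1-\sqrt{2\ln(m/\delta)/n}\Big)v(\mathrm P).
$$
Taking $\delta=1/n$ shows that Algorithm 1 has bound $\frac12-o(1)$ as $n/\ln m\to\infty$. For unrestricted sites this is asymptotically optimal.

**Theorem 2.** *Let $2\le p\le\infty$ and let all weights be $1$. If sites and reports range over $\mathbb R^n$, no strategyproof rule has a bound larger than $\frac12(1+m^{-1/2})$.*

*Proof.* Let $T\ge3$ and $Y=(Tz^1,\dots,Tz^m)$, where the $z^i$ are independent uniform sign vectors. Since $\mathrm E\langle\mu(Y),\sum_iz^i\rangle\le\sqrt m$, some realization and some $i$ satisfy $\langle\mu(Y),z^i\rangle\le m^{-1/2}$.

Replace report $i$ by $z^i$ to obtain $Y'$. By (1), $\langle\mu(Y'),z^i\rangle\le m^{-1/2}+1/(2T)$. At $Y'$ we therefore have $\mathrm Ef(\tilde x)\le2+2m^{-1/2}+1/T$, whereas $f(z^i)=4$. Let $T\to\infty$. ∎

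From now on, sites and reports lie in $K$.

## 3 Strategyproof rule based on a one-site relaxation

Keeping only the diagonal $d$ of the matrix variable in the SDP relaxation of [6, 14] gives the compact convex set
$$
\mathcal S=\big\{(d,\mu):\ \mu_k^2\le d_k\ \text{for all }k,\ \ (\sqrt{d_1},\dots,\sqrt{d_n})\in K\big\}.
$$

> **Algorithm 2.**
> 1. Relabel the agents so that $\omega_1$ is the smallest weight. Let $t=2/\sqrt3-1$.
> 2. Maximize $\frac1n\sum_kd_k+2\langle\mu,y^1\rangle$ subject to $(d,\mu)\in\mathcal S$ and $|\mu|\le t$. Take the optimal solution of least Euclidean norm.
> 3. Output $\tilde x$ with independent coordinates $\tilde x_k\in\{\pm\sqrt{d_k}\}$ such that $\mathrm E\tilde x_k=\mu_k$.

**Theorem 3.** *For $2\le p\le\infty$, Algorithm 2 is strategyproof and*
$$
\mathrm Ef(\tilde x)\ge\rho\Big(1-4\sqrt{\ln(m+1)/n}\Big)v(\mathrm P).
$$

*Proof.* Agent 1 receives its best distribution from a fixed family, and the other reports are ignored. Hence the rule is strategyproof.

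Put $u=y^1$, $w=\mu/t$, $s=\frac1n\sum_kd_k$ and $\Delta=1-s\ge0$.

*Optimality conditions.* The constraint $|\mu|\le t$ is strict at $(\mathbf 1,0)\in\mathcal S$. So there is a multiplier $\kappa\ge0$, with $\kappa(1-|w|)=0$, such that $(d,\mu)$ maximizes
$$
\tfrac1n\textstyle\sum_kd'_k+2\langle\mu',\gamma\rangle,\qquad \gamma:=u-\kappa w,
$$
over all $(d',\mu')\in\mathcal S$. With $\zeta=\langle\gamma,w\rangle$, the maximum is $1-\Delta+2t\zeta$.

For $z\in K$ and $0\le\lambda\le1$, the choice $d'_k=\lambda^2z_k^2+1-\lambda^2$, $\mu'=\lambda z$ gives
$$
2\lambda\langle z,\gamma\rangle-\lambda^2(1-|z|^2)\le2t\zeta-\Delta.\tag{2}
$$
The choice $d'_k=\lambda^2d_k+1-\lambda^2$, $\mu'=\lambda\mu$, with $\lambda\uparrow1$, gives $\Delta\le t\zeta$. Since $t<1/6$, we obtain
$$
0\le\Delta\le t\zeta\le\zeta/6,\qquad \zeta\le|\gamma|,\qquad\kappa+\zeta=\langle u,w\rangle\le1.\tag{3}
$$

*A two-site inequality.* We claim that for all $x\in K$ and $y\in\mathbb R^n$,
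$$
W(y):=s+2\langle\mu,y\rangle+|y|^2\ \ge\ \rho V,\qquad V:=\min\{|x+y|^2,|x+u|^2\}.\tag{4}
$$
Suppose that $W(y)<\rho V$. As $W(y)\ge1-t^2-\Delta$, $(1-t^2)/\rho>9/5$ and $1/\rho<2$, we get
$$
V>\tfrac95-2\Delta.\tag{5}
$$
Let $a=\langle x,w\rangle$, $q=1/\sqrt3$, $A=1-q$ and $B=At/q=3-5/\sqrt3$. Then
$$
A+B=\rho,\qquad 1-(A+t^2)/q=2B,\qquad B>1/9 .
$$
Completing the square in $y$ and using $|x|,|w|\le1$ gives
$$
W(y)-A|x+y|^2\ge s-A|x|^2-\frac{|tw-Ax|^2}{q}\ge B(2+2a)-\Delta .
$$
Consequently,
$$
V>2+2a-9\Delta.\tag{6}
$$
On the other hand, (2) with $z=x$ and $\lambda=1$ gives
$$
V\le|x+u|^2\le1+|u|^2+2\kappa a+2t\zeta-\Delta .
$$
Compare this with $(1-\kappa)\times(5)+\kappa\times(6)$. The terms in $a$ cancel, leaving
$$
Q:=|u|^2+\tfrac13\zeta+(1+7\kappa)\Delta>\tfrac{4+\kappa}5.\tag{7}
$$
The definition of $\gamma$, and (2) with $z=u$ and $\lambda=\frac12$, give
$$
|u|^2=\kappa^2+2\kappa\zeta+|\gamma|^2,\qquad |u|^2\le1+\tfrac43\zeta-4\Delta-4\kappa\zeta-4|\gamma|^2 .
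$$
If $\kappa\ge\frac23$, combine these with weights $\frac15$ and $\frac45$. By (3),
$$
Q\le\tfrac{4+\kappa^2}5+\tfrac{7-14\kappa}5\zeta+\big(7\kappa-\tfrac{11}5\big)\Delta\le\tfrac{4+\kappa}5+\tfrac{31-49\kappa}{30}\zeta\le\tfrac{4+\kappa}5 .
$$
If $\kappa<\frac23$, use equal weights. Since $(7\kappa-1)\Delta\le6\kappa\Delta\le\kappa\zeta$,
$$
Q\le\tfrac{1+\kappa^2}2+\zeta-\tfrac32\zeta^2\le\tfrac23+\tfrac{\kappa^2}2\le\tfrac{2+\kappa}3\le\tfrac{4+\kappa}5 .
$$
Both cases contradict (7), which proves (4). Taking $x$ optimal for (P) and using $\omega_1\le\omega_i$, we obtain
$$
\omega_iW(y^i)\ge\rho\,v(\mathrm P)\qquad\text{for all } i.
$$

*Rounding.* If $d_k>\mu_k^2$, then $d_k\le1$. Otherwise some $d_l<1$, and a small transfer from $d_k$ to $d_l$ would preserve feasibility and optimality while reducing the Euclidean norm.

Hoeffding's lemma therefore gives $\mathrm Ee^{\lambda Z_i}\le e^{\lambda^2/(2n)}$ for $Z_i=\langle\mu-\tilde x,y^i\rangle$ and all real $\lambda$. Thus $Z=\max\{0,Z_1,\dots,Z_m\}$ satisfies $\mathrm EZ\le\sqrt{2\ln(m+1)/n}$.

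Finally, $|\tilde x+y^i|^2=W(y^i)-2Z_i$, and $W(y^i)\ge1-t^2-t>\frac45$ by (3). Together with $f\ge0$, this gives $f(\tilde x)\ge(1-\frac52Z)\rho\,v(\mathrm P)$. Take expectations. ∎

**Remark 1.** For $p=2$ and $y^1\neq0$, Step 2 gives $s=1$ and $\mu=ty^1/|y^1|$. The output is then a random point of the sphere, tilted slightly away from one site.

## 4 Optimality of the approximation bound

Algorithm 2 discards all reports but one. We now show that using the others does not help asymptotically. Together with Theorem 3, this proves Theorem 1.

**Theorem 4.** *Let $2\le p<\infty$ and $\delta>0$. If all weights are $1$ and $m,n\ge n_0(p,\delta)$, no strategyproof rule has bound $\rho+\delta$.*

The hard instance consists of a tight crowd and one outlier. We move part of the crowd towards the outlier, until the outlier is one of many similar agents and so has little influence. The moving agents have little total influence along the way. By reciprocity, the outlier then had little influence from the start.

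### 4.1 Influence and reciprocity

Averaging over permutations of the agents preserves strategyproofness and the bound, so we assume that the rule is symmetric in the agents.

Suppose that several agents who report $z$ in $Y$ change their reports, giving $Y'$. Applying (1) to one agent at a time, as in [8], yields
$$
L_Y(z)\ge L_{Y'}(z).\tag{8}
$$
If they all change to $z'$, adding the reverse inequality gives
$$
\langle\mu(Y)-\mu(Y'),z-z'\rangle\ge0.\tag{9}
$$

Fix $\varepsilon\in(0,\frac12)$, and let $C_p\ge1$ be the $L_p$ norm of a standard normal variable. Set
$$
\eta=\frac{\varepsilon}{4C_p},\qquad M=\frac2\eta e^{2/\eta^2},\qquad \Lambda=\sum_{R=1}^N\frac1R,\qquad\sigma=\frac{\eta}{\sqrt\Lambda},
$$
where $N$ is fixed so large that $7M/(\varepsilon\eta\sqrt\Lambda)\le\varepsilon$. Assume $m\ge2N+2$.

All asymptotics below are for $n\to\infty$ with $p$ and $\varepsilon$ fixed. They are uniform in $m$, the rule and all other parameters. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$.

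The letters $g,g^i,\hat g^i$ denote independent standard Gaussian vectors. Markov's inequality for high central moments of $\sum_k|g_k|^p$ shows that $\eta g\in\frac\varepsilon2K$, except with negligible probability. We set $s=0$ and $\mu=0$ outside $K^m$. By the Cauchy–Schwarz inequality, the exceptional events contribute negligibly to all expectations below.

Let $\xi\in[-1,1]^n$ be independent of the Gaussian vectors, with independent coordinates
$$
\xi_k=\begin{cases}2\sqrt3-3&\text{with probability }\pi_+=(1+\sqrt3)/4,\\ -1&\text{with probability }\pi_-=(3-\sqrt3)/4.\end{cases}
$$
Then $\mathrm E\xi_k=0$ and $\mathrm E\xi_k^2=2\sqrt3-3$.

We measure the influence of an agent by the correlation between $\mu$ and the noise in that agent's report.

**Lemma 1.** *Let one agent report $c+\eta g$, with $c\in(1-\frac\varepsilon2)K$, and fix the other reports. Then:*

*(a) $\mathrm E\langle\mu,g\rangle\ge-o(1)$.*

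*(b) $\mathrm E[g_k\mu_r]-\mathrm E[g_r\mu_k]$ is negligible for all $k,r$.*

*(c) Suppose instead that $c=c'+\beta\xi$, with $c'$ and $\beta\in[0,1]$ fixed, and that $c$ always lies in $(1-\frac\varepsilon2)K$. Then $\mathrm E\langle\mu,\xi\rangle\le M\,\mathrm E\langle\mu,g\rangle+o(1)$.*

*Proof.* We may assume that the other reports lie in $K$, since otherwise $\mu=0$. We use the standard envelope argument (see [12]). For $y\in\mathbb R^n$, let $H(y)$ be the supremum of $L_Y(y)$ over this agent's reports in $K$. Then $H$ is convex and $1$-Lipschitz for $|\cdot|$. By (1), its gradient $\nu=n\nabla H$ with respect to $\langle\cdot,\cdot\rangle$ equals $\mu$ almost everywhere on $K$. We may therefore replace $\mu$ by $\nu$, with negligible error.

Since $\nu_k$ is nondecreasing in $y_k$, we have $\mathrm E[\nu_kg_k]\ge0$. This gives (a).

Gaussian integration by parts gives
$$
\mathrm E[g_k\nu_r]=\frac n\eta\,\mathrm E\big[(g_kg_r-\delta_{kr})H(c+\eta g)\big],
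$$
which is symmetric in $k,r$. This gives (b).

For (c), condition on all coordinates other than $k$. It suffices to show that $\mathrm E[h\,\xi_k]\le M\,\mathrm E[h\,g_k]$ for every bounded nondecreasing function $h$ of $\beta\xi_k+\eta g_k$. Both sides vanish for constants, so we may take $h$ to be the indicator of a half-line.

Given the sign of $\xi_k$, this is the indicator of $g_k>\tau_\pm$, where $\tau_+\le\tau_-\le\tau_++2/\eta$. With $\phi$ the standard normal density,
$$
\mathrm E[h\,\xi_k]=\pi_-\int_{\tau_+}^{\tau_-}\phi,\qquad \mathrm E[h\,g_k]=\pi_+\phi(\tau_+)+\pi_-\phi(\tau_-)\ge\pi_-\max\phi(\tau_\pm).
$$
If $0\notin[\tau_+,\tau_-]$, then $\phi$ is largest at an endpoint of this interval. Otherwise $|\tau_\pm|\le2/\eta$. In both cases $\phi\le e^{2/\eta^2}\max\phi(\tau_\pm)$ on the interval, and (c) follows. ∎

The next lemma says that moving agent $j$ changes the influence of agent $i$ at the same rate as moving $i$ changes the influence of $j$.

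**Lemma 2.** *Let agents $i\ne j$ report $c^i+\eta g^i$ and $c^j+\eta g^j$, with $c^i,c^j\in(1-\frac\varepsilon2)K$, and fix the other reports. Let $\partial_i$ and $\partial_j$ denote differentiation in $c^i$ and $c^j$ along the same vector $w$, where $|w|\le2$. Then*
$$
\partial_j\mathrm E\langle\mu,g^i\rangle=\partial_i\mathrm E\langle\mu,g^j\rangle+o(1).
$$

*Proof.* Put $T_{klr}=\mathrm E[g^i_kg^j_l\mu_r]$. Differentiating the Gaussian densities shows that the two derivatives equal
$$
\frac1{n\eta}\sum_{k,l}w_lT_{klk}\qquad\text{and}\qquad\frac1{n\eta}\sum_{k,l}w_lT_{lkk}.
$$
Apply Lemma 1(b) to agent $j$ conditionally on $g^i$, and then to agent $i$ conditionally on $g^j$. Up to negligible errors, this gives $T_{klk}=T_{kkl}=T_{lkk}$. ∎

### 4.2 Proof of Theorem 4

Let
$$
U=(1-\varepsilon)\mathbf 1+\eta g,\qquad w=(1-\varepsilon)\xi-U.
$$
Let $a_0,\dots,a_N$ be uniform on $[1-\varepsilon,1]$, independent of each other and of everything else. For $0\le R\le N$, $b\in[0,1]$ and $a\in[1-\varepsilon,1]$, define the random profile $Y(R,b,a)$ as follows.

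| Agents | Reports |
|---|---|
| one *outlier* | $U+aw+\eta g^0$ |
| *movers* $j=1,\dots,R$ | $U+ba_jw+\eta g^j$ |
| *guards* $j=1,\dots,R$ | $U+\sigma\hat g^j$ |
| all others | $U$ |

Except with negligible probability, $U\in(1-\frac\varepsilon2)K$. In that case the segment from $U$ to $U+w$ lies in $(1-\frac\varepsilon2)K$ and $|w|\le2$, so Lemmas 1 and 2 apply conditionally on $U$.

Define the influences of the outlier and of one mover by
$$
I_R(b)=\mathrm E\big\langle\mu(Y(R,b,a_0)),g^0\big\rangle,\qquad J_R(b)=\mathrm E\big\langle\mu(Y(R,b,1-\varepsilon)),g^R\big\rangle .
$$
By symmetry, $g^R$ may be replaced by any of $g^1,\dots,g^R$ in $J_R(b)$.

**Step 1: the movers have little influence.** We show that
$$
\sum_{R=1}^NJ_R(b)\le\frac{4\sqrt\Lambda}{\eta}+o(1).\tag{10}
$$
Write $Y_R=Y(R,b,1-\varepsilon)$. Obtain $Y_R^+$ by changing the report of mover $R$ to $U+\sigma g^R$, so that $Y_R^+$ has $R+1$ guards.

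We first bound the influence of a guard in $Y_R^+$. Condition on $\xi$ and the $a_j$. Each of the $2R+1$ agents with its own noise vector $G^i$ has a report of the form
$$
c^i+\lambda_i\eta g+\eta_iG^i,\qquad \lambda_i\in[0,1],\quad \eta_i\in\{\eta,\sigma\},
$$
with $c^i$ fixed. For guards, $\lambda_i=1$ and $\eta_i=\sigma$. The Gaussian vector
$$
z=\frac g\eta-\sum_i\frac{\lambda_i}{\eta_i}G^i
$$
is uncorrelated with all these reports, and $\mathrm{Cov}(z_k,U_k)=1$.

In each coordinate $k$, apply the orthogonal reflection of the Gaussian variables that changes the sign of $z_k$. It preserves their joint law, fixes those $2R+1$ reports, and replaces $U$ by $U-\theta z$ for some $\theta>0$. Comparing the original and reflected profiles by (9) gives $\mathrm E\langle\mu(Y_R^+),z\rangle\ge-o(1)$.

Now $\mathrm E\langle\mu,g\rangle\le1$. The outlier and the movers have influence at least $-o(1)$ by Lemma 1(a), and the guards are exchangeable. Hence
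$$
\mathrm E\langle\mu(Y_R^+),g^R\rangle\le\frac{\sigma}{\eta(R+1)}+o(1).\tag{11}
$$

Next, when all reports lie in $K$, (1) and (8) give
$$
L_{Y_R}(U+\sigma g^R)\le L_{Y_R^+}(U+\sigma g^R),\qquad L_{Y_R^+}(U)\le L_{Y_{R-1}}(U).
$$
The second inequality holds because $Y_R^+$ arises from $Y_{R-1}$ when two agents leave $U$. Put $\psi_R=\mathrm EL_{Y_R}(U)\in[-1,\frac32]$. Taking expectations and using (11), we get
$$
J_R(b)\le\frac{\sigma}{\eta R}+\frac{\psi_{R-1}-\psi_R}{\sigma}+o(1).
$$
The sum over $R$ is at most $\sigma\Lambda/\eta+3/\sigma+o(1)$, which proves (10).

**Step 2: the outlier has little influence.** Condition on $\xi$ and on $U\in(1-\frac\varepsilon2)K$. For the profile $Y(R,b,a_0)$, let $F_j$ be the conditional expectation of $\langle\mu,g^j\rangle$, regarded as a function of $b,a_0,\dots,a_R$. It is smooth, being a Gaussian average of a bounded function.

Increasing $b$ moves mover $j$ with velocity $a_jw$, and increasing $a_0$ moves the outlier with velocity $w$. So Lemma 2 gives
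$$
\frac{\partial F_0}{\partial b}=\sum_{j=1}^Ra_j\frac{\partial F_j}{\partial a_0}+o(1).
$$
Average over $a_0$. Since $0\le a_j\le1$, and $F_j\ge-o(1)$ by Lemma 1(a),
$$
\frac1\varepsilon\int_{1-\varepsilon}^1\frac{\partial F_0}{\partial b}\,da_0\ \ge\ -\frac1\varepsilon\sum_{j=1}^RF_j\Big|_{a_0=1-\varepsilon}-o(1).
$$
Integrating over $b$ and the remaining variables yields
$$
I_R(0)\le I_R(1)+\frac R\varepsilon\int_0^1J_R(b)\,db+o(1).\tag{12}
$$
At $b=1$, the outlier and the movers are exchangeable, so
$$
(R+1)I_R(1)=\mathrm E\Big\langle\mu,\sum_{j=0}^Rg^j\Big\rangle\le\sqrt{R+1}.
$$
Divide (12) by $R$, sum over $R$, and use (10):
$$
\sum_{R=1}^N\frac{I_R(0)}R\le3+\frac{4\sqrt\Lambda}{\varepsilon\eta}+o(1).
$$
Hence some $R\in\{1,\dots,N\}$ satisfies
$$
I_R(0)\le\frac7{\varepsilon\eta\sqrt\Lambda}+o(1)\le\frac\varepsilon M+o(1).
$$
Fix this $R$ and let $Y=Y(R,0,a_0)$. In $Y$, only the outlier's report depends on $\xi$. Lemma 1(c), applied conditionally on $a_0$ and the other reports with $\beta=a_0(1-\varepsilon)$, gives
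$$
\mathrm E\langle\mu(Y),\xi\rangle\le\varepsilon+o(1).\tag{13}
$$

**Step 3: comparison with the optimum.** Except with negligible probability, $Y\in K^m$, the outlier's report is within $4\varepsilon$ of $\xi$, and all other reports are within $2\varepsilon$ of $\mathbf 1$. We restrict expectations to this event. By (13),
$$
\mathrm Ef(\tilde x)\le\mathrm E|\tilde x+\xi|^2+O(\varepsilon)\le2\sqrt3-2+O(\varepsilon)+o(1).
$$
Let $x^*\in\{-1,1\}^n\subseteq K$ be the sign vector of $\xi$. By the law of large numbers, in probability,
$$
|x^*+\mathbf 1|^2\to4\pi_+=1+\sqrt3,\qquad|x^*+\xi|^2\to1+4\pi_-+(2\sqrt3-3)=1+\sqrt3 .
$$
Thus $\mathrm E\,v(\mathrm P)\ge1+\sqrt3-O(\varepsilon)-o(1)$. Any bound $r$ of the rule therefore satisfies
$$
r\le\frac{2\sqrt3-2}{1+\sqrt3}+O(\varepsilon)+o(1)=\rho+O(\varepsilon)+o(1),
$$
where the constants in $O(\varepsilon)$ are absolute. Choose $\varepsilon$ small, and then $n$ large. ∎

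## 5 Conclusions

For sites anywhere in $\mathbb R^n$, the random sign vector of [14] is an asymptotically optimal strategyproof rule. For sites in the ball and every fixed $2\le p<\infty$, the optimal bound rises from $1/2$ to $4-2\sqrt3$, and one report suffices to attain it.

Two cases are not settled here. For $1\le p<2$, the set $\mathcal S$ is not convex, and we prove no bound; at $p=1$, problem (P) is strongly NP-hard [7]. For $p=\infty$, Theorems 2 and 3 hold, but the proof of Theorem 4 fails because Gaussian noise leaves the cube. Is $4-2\sqrt3$ also optimal on the cube?
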